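# Sequential Learning with Endogenous Consideration Sets and Unrestricted Irreversible Choice

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker (DM) explores independent alternatives, searches for new ones, and may commit to one of them for good. Payoffs are bounded and discounted. Fershtman and Pavan (2020) show that an index policy is optimal when all choices are reversible, or when commitment payoffs satisfy a monotonicity condition. We remove both restrictions. We construct randomized index policies and bound their loss against any other policy in terms of that policy's payoff, search costs, and cost of postponing commitment. Under either of the earlier assumptions, the loss is zero. The two coefficients in the bound are best possible among all policies that fix an alternative's commitment rule when it is discovered. In particular, no such policy secures a constant share of the optimum in general. If search is free, exploration payoffs are nonnegative, and the monotonicity condition holds only in expectation, a deterministic index policy secures one half of the optimum, and no index policy can always secure more than 0.752.

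## 1 Introduction

Learning often ends with a decision that cannot be undone, and the DM rarely has to finish learning before taking it. Consider a firm filling a position. It can interview a candidate again, solicit more applications, or make an offer on the evidence it has. Another interview may lower the firm's opinion of the candidate. That news is useful only if there is someone else to hire, including someone who has not yet applied. Whether to interview or to hire therefore depends on the entire pool and on the prospects of enlarging it.

Fershtman and Pavan (2020, hereafter FP) solve the problem of learning with an endogenous consideration set when this dependence is absent. Their Theorem 1 shows that an index policy is optimal if all choices are reversible. Their Theorem 2 admits commitment under a "better-later-than-sooner" condition, by which a positive commitment payoff never falls. This excludes the hiring problem. It also excludes any model in which the commitment payoff is a positive posterior mean that can still move.

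We study the same model, with bounded payoffs, without restricting how commitment payoffs evolve. Exact optimality is then out of reach (Doval, 2018), so we ask how much an index policy must lose.

The answer depends on one quantity. Call a state *contested* if committing is strictly best when the DM has no other option, but exploring is strictly best when she has an equally good fallback. The *delay cost* of such a state is the loss from exploring in the former case. Our policy adds a random multiple of this cost to the cost of exploring, uses the result to fix each alternative's commitment rule, and then allocates attention by indices.

Let $V$, $C$ and $D$ be the expected discounted payoff, search cost and delay cost of an arbitrary policy. Theorem 1 shows that, for each $s>0$, our policy with parameter $s$ earns at least

$$\frac{1-e^{-s}}{s}\,(V+C)-\frac{e^{-s}}{s}\,D-C .$$

Under FP's assumptions no state is contested, and exact optimality follows. Theorem 1 also shows that, for every $s$, neither coefficient can be improved. This holds even for policies that tailor each commitment rule to everything known when the alternative is discovered. The examples involve only costly Bayesian learning, though they require a patient DM and a nonstationary search technology.

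Theorem 2 covers the case in which exploration payoffs are nonnegative and FP's condition holds in expectation, as when the only cost of Bayesian learning is time. With free search, the best share of the optimum that index policies can guarantee lies between $1/2$ and $0.752$. We do not determine it exactly.

Section 2 illustrates the policy in Pandora's problem. Section 3 presents the model and the theorems, Section 4 gives extensions, and Section 5 concludes. Proofs omitted from the text are in the Appendix.

### 1.1 Relation to the literature

Exact index results for an expanding set of alternatives appear in Weiss (1988), Keller and Oldale (2003), FP, Greminger (2022) and Zhang (2026). The last of these requires an alternative to be fully inspected before it is chosen. With commitment, index theorems rest on Whittle's (1980) condition that the best way to use an alternative be independent of the fallback. See Glazebrook (1979, 1982) and, recently, Vu et al. (2026). In our model, that condition says exactly that no state is contested. Chick and Gans (2009), Doval (2018) and Ke and Villas-Boas (2019) study problems with a fixed set of alternatives in which it fails.

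The approximation results closest to ours also take the set as fixed. Weitzman's (1979) problem with optional inspection is NP-hard (Fu, Li and Liu, 2023). Policies that decide in advance which boxes to inspect nevertheless earn a constant share of the optimum (Guha, Munagala and Sarkar, 2008; Beyhaghi and Kleinberg, 2019). For general undiscounted, acyclic inspection processes, Chawla, Christou and Dang (2025), building on Bowers, Lindgren and Waggoner (2025), obtain the share $1-1/e$. We show that no constant share survives in FP's model, and we identify the sharp guarantee that replaces it.

Several of our tools are borrowed. Randomizing each alternative's rule and testing it against every constant fallback is the "local approximation" method of Scully and Doval (2024) and Chawla et al. (2024). We aggregate with Whittle's (1980) integral (see also Brown and Smith, 2013), applied recursively. The running minimum of the index is Weber's (1992) prevailing charge. Our randomization is modeled on the random bid of Syrgkanis and Tardos (2013), used in search by Kleinberg, Waggoner and Weyl (2016). Guarantees that weight benefits and costs differently appear in Sviridenko, Vondrák and Ward (2017). To our knowledge, the commitment rules, the bounds they yield, and the use of search to prove sharpness are new.

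## 2 Pandora's problem with optional inspection and endogenous boxes

Suppose that search, which takes time and may be costly, brings boxes. A box holds a nondegenerate prize $v\ge0$ with mean $\mu$, received in every period once the box is chosen. Opening it takes one period and costs $\gamma\ge0$. Prizes and costs are uniformly bounded, and the discount factor is $\delta\in(0,1)$. The DM may choose a box without opening it. Let

$$r=\frac{(1-\delta)(\mu+\gamma)}{\delta\,\mathbb E(v-\mu)^+}.$$

When a box is found, *seal* it with probability $\min\{1,-\ln(1-r)\}$ if $r<1$, and for sure if $r\ge1$. A sealed box is never opened and has index $\mu$. Any other box must be opened before it is chosen. Its index solves $y=-(1-\delta)\gamma+\delta\,\mathbb E\max\{v,y\}$, and becomes $v$ once it is opened. Search has the index defined in Section 3.2. The DM selects an option with the highest index as long as that index is positive.

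**Proposition 1.** *For an arbitrary policy, let $P$, $K$ and $C$ be the expected discounted totals of prizes, opening costs and search costs. Let $L$ be the expected discounted total of the means $\mu$ of the boxes it opens, each counted in the period of opening. The policy above earns at least $(1-1/e)P-K-C-L/e$.*

The term $L$ is one period's forgone flow per inspection. With a single inspection, a commitment rule is just a label. When learning is gradual, it must also say when to stop.

## 3 Gradual learning with irreversible choice

### 3.1 General framework

In each period $t=0,1,\dots$, the DM holds a finite set of alternatives and a search technology. She takes one of four actions.

- She *explores* an alternative in state $\omega$. This pays $u(\omega)$ in expectation and moves the alternative to a random state $\omega'$.
- She *searches*, with the technology in state $\varsigma$. This costs $c(\varsigma)\ge0$ in expectation and jointly draws a new state $\varsigma'$ and a finite list of new alternatives.
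- She *commits* to an alternative in state $\omega$. She receives $R(\omega)$ in this and every later period and takes no further decisions.
- She stays *idle* and receives zero.

The law of each draw, given the past, depends only on the state of the option selected. Other options do not change state. State spaces are standard Borel, all primitives are measurable, and $|u|,|R|,c\le B$. We encode states in which commitment is forbidden by $R<0$; our policies never commit there. Reversible choice is the case $R<0$ everywhere.

Policies may be randomized and history dependent. For a policy $\chi$, let $V(\chi)$ be its expected discounted payoff net of search costs, and $C(\chi)$ its expected discounted search cost. All such totals are multiplied by $1-\delta$, where $\delta\in(0,1)$. Write $V^*=\sup_\chi V(\chi)$.

Consider a single alternative that the DM can abandon for a constant flow $y\ge0$. The value of this problem is the unique bounded solution of

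$$G(\omega,y)=\max\{y,R(\omega),Q(\omega,y)\},\qquad Q(\omega,y)=(1-\delta)u(\omega)+\delta\,\mathbb E[G(\omega',y)\mid\omega].\tag{1}$$

Let $U(\omega)=G(\omega,0)$.

**Definition 1.** A state is *contested* if $R(\omega)>0$ and $Q(\omega,0)<R(\omega)<Q(\omega,R(\omega))$. The *delay cost* is

$$d(\omega)=\frac{R(\omega)-Q(\omega,0)}{1-\delta}$$

at contested states, and zero elsewhere. $D(\chi)$ is the expected discounted total of $d$ over the explorations made by $\chi$.

The delay cost is an accounting device; the DM does not pay it.

**Definition 2.** A *commitment rule* is a stopping time $\sigma\le\infty$ of an alternative's own states $\omega_0,\omega_1,\dots$. A policy is *self-contained* if it assigns each alternative a rule upon discovery, explores it at most $\sigma$ times, and commits to it only after exactly $\sigma$ explorations. The assignment may be random and may depend on everything observed so far.

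Nothing else is restricted. The class includes every index policy, meaning one in which the indices, and the choice between exploring and committing, depend only on each option's own history and independent random draws.

### 3.2 The index policy

**Commitment rules.** For $\kappa\ge0$, let $G_\kappa$ and $Q_\kappa$ solve (1) with $u-\kappa d$ in place of $u$. Define

$$I_\kappa(\omega)=\min\{y\ge0:G_\kappa(\omega,y)=y\},\qquad J_t=\min_{i\le t}I_\kappa(\omega_i),$$

$$\sigma_\kappa=\inf\{t:G_\kappa(\omega_t,J_t)=R(\omega_t)\}.\tag{2}$$

The rule commits as soon as doing so would be optimal if exploration carried the surcharge $\kappa d$ and the fallback were $J_t$.

**Indices.** Let $\mathcal G$ be the set of convex nondecreasing functions on $[0,\infty)$ that equal $y$ for $y\ge B$. For $\Gamma\in\mathcal G$, the difference $\Gamma(y)-y$ is nonnegative and nonincreasing. Its smallest zero is the *index* of $\Gamma$. Value iteration shows that $G_\kappa(\omega,\cdot)\in\mathcal G$.

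Each $\Gamma\in\mathcal G$ can be written as $\Gamma(y)=\mathbb E\max\{y,W\}$, where the distribution function of $W\ge0$ is the right derivative of $\Gamma$. The variable $W$ never exceeds the index. For independent $W_1,W_2$, set

$$(\Gamma_1\otimes\Gamma_2)(y)=\mathbb E\max\{y,W_1,W_2\}=\mathbb E\,\Gamma_1(\max\{y,W_2\}).$$

This product is commutative and associative. In each argument it is monotone, affine, and nonexpansive in the supremum norm.

Suppose each alternative receives an independently drawn rule, with a law that depends on its initial state. Let $x$ be its record, consisting of the rule and its states so far, and let $\omega$ be its current state. Define

$$\Gamma(x,y)=\begin{cases}\max\{y,\;R(\omega)\}&\text{if the rule stops at }x,\\ \max\{y,\;(1-\delta)u(\omega)+\delta\,\mathbb E\,\Gamma(x',y)\}&\text{otherwise.}\end{cases}\tag{3}$$

This is the value against the fallback $y$ when the rule must be obeyed. For an alternative just found in state $\omega$, let $\bar\Gamma(\omega,\cdot)$ be the average of (3) over the draw of the rule. For search, define

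$$\Gamma(\varsigma,y)=\max\Big\{y,\;-(1-\delta)c(\varsigma)+\delta\,\mathbb E\big[\big(\Gamma(\varsigma',\cdot)\otimes\textstyle\bigotimes_i\bar\Gamma(\omega^i,\cdot)\big)(y)\big]\Big\},\tag{4}$$

where the $\omega^i$ are the states of the alternatives found. Both recursions are contractions that preserve $\mathcal G$.

The *index policy* for these rules selects an option with the highest index, and stays idle if all indices are zero. Selecting an alternative means committing to it if its rule stops, and exploring it otherwise.

Finally, for $s>0$, let $\chi^s$ be the index policy in which each alternative draws $z$ uniformly from $(0,s)$ and receives the rule $\sigma_\kappa$ with $\kappa=1/(e^z-1)$. Put

$$a_s=\frac{1-e^{-s}}{s},\qquad b_s=\frac{e^{-s}}{s}.$$

**Theorem 1.** *Fix $s>0$.*

*(i) In every problem of Section 3.1, and for every policy $\chi$,*

$$V(\chi^s)\;\ge\;a_s\,[V(\chi)+C(\chi)]-b_s\,D(\chi)-C(\chi).\tag{5}$$

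*(ii) For every $\varepsilon>0$, there are a discount factor and a finite-state problem in which every self-contained policy earns at most $1$, while some policy $\chi$ has*

$$V(\chi)\ge1+s-\varepsilon,\qquad D(\chi)\le e^s-1-s+\varepsilon.$$

*In this problem, search is free, $u\le0$, and $R$ is a nonnegative martingale. Consequently, no choice of self-contained policy guarantees (5) in all problems if $a_s$ is raised or $b_s$ is lowered.*

The last claim follows from the identity $a_s(1+s)-b_s(e^s-1-s)=1$.

**Proof of Theorem 1.** There are three steps. The first proves a version of (5) for one alternative and a constant fallback. The second extends it to the full problem, and the third constructs the examples.

*Step 1.* We begin with two properties of the surcharge.

**Lemma 1.** *(a) $G_\kappa(\omega,0)=U(\omega)\le I_\kappa(\omega)$.*

*(b) If $0<y\le I_\kappa(\omega)$ and $G_\kappa(\omega,y)>R(\omega)$, then $G_\kappa(\omega,y)=Q_\kappa(\omega,y)$ and*

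$$U(\omega)=(1-\delta)[u(\omega)+d(\omega)]+\delta\,\mathbb E[U(\omega')\mid\omega].\tag{6}$$

*Proof.* (a) Wherever $d>0$ we have $U=R$. Hence $U$ also solves the surcharged equation at $y=0$, and uniqueness gives the equality. Monotonicity then gives $I_\kappa(\omega)=G_\kappa(\omega,I_\kappa(\omega))\ge U(\omega)$.

(b) For $y'$ slightly below $y$, we have $G_\kappa(\omega,y')>\max\{y',R\}$, so $G_\kappa(\omega,y')=Q_\kappa(\omega,y')$. The first claim follows by continuity.

Suppose that $Q(\omega,R^+)\le R^+$. Then $G_\kappa(\omega,R^+)=R^+$, so $0<y\le I_\kappa(\omega)\le R^+$. This gives $G_\kappa(\omega,y)\le R$, a contradiction. Thus $Q(\omega,R^+)>R^+$, and

$$Q(\omega,0)\ge Q(\omega,R^+)-\delta R^+>0.$$

If $R\le Q(\omega,0)$, then $d=0$ and $U=Q(\omega,0)$. Otherwise $\omega$ is contested and $U=R=Q(\omega,0)+(1-\delta)d$. Either way, (6) holds. ∎

A *plan* $\pi$ explores an alternative from $\omega_0$ until a stopping time $T\le\infty$ and then commits or quits. With $\delta^\infty=0$, set

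$$M(\pi)=\mathbb E\Big[(1-\delta)\sum_{t<T}\delta^tu(\omega_t)+\delta^TR(\omega_T)\mathbf 1_{\rm commit}\Big],$$

$$D(\pi)=\mathbb E\Big[(1-\delta)\sum_{t<T}\delta^td(\omega_t)\Big],\qquad q(\pi)=1-\mathbb E[\delta^T\mathbf 1_{\rm quit}].$$

Against the fallback $y$, the plan earns $y+M-yq$. Call $S=M+D-yq$ its *gross surplus*.

Suppose a plan explores only where (6) holds and commits only where $R=U$. Iterating (6) up to $T$ gives $U(\omega_0)=M+D+\mathbb E[\delta^TU(\omega_T)\mathbf 1_{\rm quit}]$. Therefore

$$S(\pi)=U(\omega_0)-y+\mathbb E\big[\delta^T(y-U(\omega_T))\mathbf 1_{\rm quit}\big].\tag{7}$$

**Lemma 2.** *Under the rules of $\chi^s$, for all $\omega_0$ and $y\ge0$,*

$$\bar\Gamma(\omega_0,y)-y\;\ge\;\sup_\pi\big\{a_s[M(\pi)-yq(\pi)]-b_sD(\pi)\big\}.$$

*Proof.* By continuity, we may take $y>0$. Fix $\kappa$ and let $\tau=\inf\{t:I_\kappa(\omega_t)\le y\}$. We compare two plans, both of which quit at $\tau$ unless they have committed earlier.

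- The plan $\pi_\kappa$ commits at $\sigma_\kappa$ if $\sigma_\kappa<\tau$. It obeys the rule (2).
- The plan $\pi^*_\kappa$ commits at the first $t<\tau$ with $G_\kappa(\omega_t,y)=R(\omega_t)$. It always attains the maximum in the surcharged Bellman equation, so it maximizes $M-\kappa D-yq$.

First, we show that

$$S(\pi_\kappa)\ge S(\pi^*_\kappa).\tag{8}$$

Before $\tau$ we have $J_t>y$, so

$$R(\omega_t)\le U(\omega_t)\le G_\kappa(\omega_t,y)\le G_\kappa(\omega_t,J_t).$$

Hence both plans commit only where $R=U$, and if $\pi_\kappa$ commits, then $\pi^*_\kappa$ commits no later. So whenever $\pi^*_\kappa$ quits, $\pi_\kappa$ quits at the same time. Lemma 1(b), applied at $J_t$ for $\pi_\kappa$ and at $y$ for $\pi^*_\kappa$, shows that (7) holds for both plans. Since $U(\omega_\tau)\le I_\kappa(\omega_\tau)\le y$, (8) follows.

Second, we show that $\pi_\kappa$ covers its surcharge:

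$$M(\pi_\kappa)-yq(\pi_\kappa)\ge\kappa D(\pi_\kappa).\tag{9}$$

Let $T=\min\{\sigma_\kappa,\tau\}$ and $g_t=G_\kappa(\omega_t,J_t)-J_t\ge0$. Observe that $G_\kappa(\omega_{t+1},J_t)-J_t=g_{t+1}$, because either $J_{t+1}=J_t$ or both sides vanish. Lemma 1(b) thus gives, for $t<T$,

$$g_t=(1-\delta)[u(\omega_t)-\kappa d(\omega_t)-J_t]+\delta\,\mathbb E_t\,g_{t+1}.\tag{10}$$

Here $g_0=0$. If the plan quits, then $J_T=I_\kappa(\omega_T)$ and $g_T=0$. If it commits, then $g_T=R(\omega_T)-J_T\le R(\omega_T)-y$. Iterating (10) and using $J_t>y$ for $t<T$ yields (9).

Now let $\kappa=1/(e^z-1)$, so that $\kappa/(1+\kappa)=e^{-z}$. By (9) and (8),

$$M(\pi_\kappa)-yq(\pi_\kappa)\ge e^{-z}S(\pi_\kappa)\ge e^{-z}S(\pi^*_\kappa).\tag{11}$$

Define $\psi(\lambda)=\sup_\pi\{\lambda S(\pi)-D(\pi)\}$. This function is convex and Lipschitz, and $\psi(0)=0$. At $\lambda=1-e^{-z}=1/(1+\kappa)$, the maximand equals $\lambda(M-\kappa D-yq)$, so $\pi^*_\kappa$ attains the supremum. Thus $\psi'(1-e^{-z})=S(\pi^*_\kappa)$ for almost every $z$. Averaging (11) over $z$ gives

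$$\bar\Gamma(\omega_0,y)-y\ge\frac1s\int_0^se^{-z}\psi'(1-e^{-z})\,dz=\frac{\psi(1-e^{-s})}{s}.$$

The right side is the supremum in the lemma. ∎

*Steps 2 and 3.* These are in the Appendix. Step 2 shows that a bound valid against every constant fallback passes through the search recursion (4) without loss. Step 3 uses search to repeat, at ever larger stakes, a situation in which the commitment rule must be fixed before the fallback is known.

### 3.3 Implications

**Corollary 1.** *If no state is contested, then $\chi^s$ does not depend on $s$ or on the draws, and it is optimal. This is so if choices are reversible. It is also so under FP's condition, by which $R(\omega)>0$ implies $R\ge R(\omega)$ at all later states.*

To see this, note that the surcharge is irrelevant when $d\equiv0$, and let $s\to0$ in (5). Under FP's condition, a fallback $y\le R(\omega)$ is of no use at states following $\omega$. Hence $Q(\omega,0)=Q(\omega,R(\omega))$, and $\omega$ is not contested. For bounded payoffs, Theorem 1 therefore implies both of FP's indexability results.

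**Corollary 2.** *Let $V^I=\sup_sV(\chi^s)$. Suppose $\Delta=V(\chi)-V^I>0$, and put $X=V^I+C(\chi)$. Then $X>0$ and*

$$X\big(e^{\Delta/X}-1-\Delta/X\big)\le D(\chi).$$

*In particular, $\Delta\le\sqrt{2XD(\chi)}$ and $V^*-V^I\le\sqrt{2B\sup d}$.*

Indeed, (5) gives $sX\ge X+\Delta-e^{-s}(X+\Delta+D(\chi))$ for all $s$. Letting $s\to\infty$ shows that $X>0$, and $s=\Delta/X$ gives the displayed bound. The rest follows from $e^s-1-s\ge s^2/2$ and $X\le B$. By Theorem 1(ii), the displayed bound is tight for every value of $\Delta/X$.

Letting $s$ grow in Theorem 1(ii) gives the following.

**Corollary 3.** *Self-contained policies guarantee no positive share of $V^*$ across all problems, even when search is free and $R$ is a nonnegative martingale.*

### 3.4 Better later than sooner in expectation

Corollary 3 relies on direct exploration costs. Let $\chi^\circ$ be the index policy for the deterministic rule

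$$\sigma^\circ=\inf\{t:R(\omega_t)=U(\omega_t)\ge J_t\},$$

where $J_t$ is computed with $\kappa=0$.

**Theorem 2.** *Suppose that $u\ge0$ and $\mathbb E[R(\omega')^+\mid\omega]\ge R(\omega)^+$ at all states.*

*(i) For every policy $\chi$, $V(\chi^\circ)\ge\frac12[V(\chi)+C(\chi)]-C(\chi)$. With free search, $V(\chi^\circ)\ge V^*/2$.*

*(ii) In some such problem with free search, every self-contained policy earns less than $0.752\,V^*$.*

The hypotheses hold whenever exploration has no direct cost and $R$ is the posterior mean of a bounded value, whatever the signal structure.

## 4 Extensions

**Several search technologies.** The guarantees are unchanged if there are finitely many independent search technologies and each search can reveal finitely many more. The product in (4) then includes every technology that results from the search. Iterating (4) from the function $y$ gives an increasing sequence in $\mathcal G$, which converges uniformly in $y$ at each state. By dominated convergence, the limit solves (4). Step 2 uses nothing more.

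**Other internal choices.** Step 2 does not rely on commitment being the only choice within an alternative, but inequality (8) does. We make no claim about alternatives that can be explored in several ways.

## 5 Concluding remarks

Index policies remain useful when the DM can commit before learning is complete, provided she treats delay as more costly than it is. A random surcharge attains the best worst-case tradeoff between payoff and delay cost that is available to self-contained policies. Two questions remain open: the exact share in Theorem 2, and whether stationary or deteriorating search technologies allow better bounds.

## A Proofs

### Proof of Theorem 1: Step 2

**Lemma 3.** *Let $\hat u,\hat R\le B$ be bounded and measurable, and let $\hat G$ solve (1) for these payoffs. Suppose the commitment rules satisfy $\bar\Gamma(\omega,\cdot)\ge\hat G(\omega,\cdot)$ for all $\omega$. Then their index policy earns, in the original problem, at least what any policy earns in the problem with payoffs $(\hat u,\hat R)$ and unchanged search costs.*

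*Proof.* We first compute the payoff of the index policy. At any history, let

$$\Phi=\Big(\Gamma(\varsigma,\cdot)\otimes\bigotimes_i\Gamma(x_i,\cdot)\Big)(0),$$

where the $x_i$ are the records of the alternatives held. Fix one option, with function $\Gamma$, and let $Y$ be the maximum of zero and the other options' variables $W$. Then $\Phi=\mathbb E\,\Gamma(Y)$.

Let $\Gamma^c(y)$ be the second entry of the maximum in (3) or (4). If selecting the option means committing, then $\mathbb E\,\Gamma^c(Y)=R$. Otherwise, because $\otimes$ is associative and affine,

$$\mathbb E\,\Gamma^c(Y)=(1-\delta)\times(\text{expected flow payoff})+\delta\,\mathbb E\,\Phi',$$

where $\Phi'$ is the next value of $\Phi$ if the option is selected.

Suppose the option has the highest index $I$ and that $I>0$. Then $Y\le I$. Moreover, $\Gamma=\Gamma^c$ on $[0,I)$, and at $I$ by continuity. So $\Phi=\mathbb E\,\Gamma^c(Y)$. If instead all indices are zero, then $\Phi=0$, which is the payoff from idling forever.

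Since $\Phi$ is bounded, iteration shows that it equals the continuation payoff of the index policy. Averaging over the initial draws, that policy earns

$$\Big(\Gamma(\varsigma_0,\cdot)\otimes\bigotimes_i\bar\Gamma(\omega^i_0,\cdot)\Big)(0).\tag{12}$$

This is the counterpart of FP's payoff formula.

In the modified problem, let $\hat\Phi=(\Gamma(\varsigma,\cdot)\otimes\bigotimes_i\hat G(\omega^i,\cdot))(0)$, keeping the function $\Gamma(\varsigma,\cdot)$ from (4). Single out each option as above.

- For commitment to an alternative in state $\omega$, (1) gives $\hat\Phi\ge\hat R(\omega)$.
- For exploration, (1) gives $\hat\Phi\ge(1-\delta)\hat u(\omega)+\delta\,\mathbb E\hat\Phi'$.
- For search, (4), the hypothesis $\bar\Gamma\ge\hat G$ and monotonicity of $\otimes$ give $\hat\Phi\ge-(1-\delta)c(\varsigma)+\delta\,\mathbb E\hat\Phi'$.
- For idling, $\hat\Phi\ge\delta\hat\Phi$.

Since $\hat\Phi$ is bounded, no policy earns more than its initial value. By monotonicity, that value is at most (12). ∎

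Take $\hat u=a_su-b_sd$ and $\hat R=a_sR$. Then

$$\hat G(\omega,y)-y=\sup_\pi\{a_sM-b_sD-yq\}.$$

Since $a_s\le1$ and $yq\ge0$, Lemma 2 gives $\bar\Gamma\ge\hat G$. In the modified problem, $\chi$ earns the right side of (5). Lemma 3 thus proves part (i).

### Proof of Theorem 1: Step 3

Write $\Gamma^\sigma(y)$ for the initial value of (3) under the rule $\sigma$.

**Lemma 4.** *Fix $\delta$, a finite-state alternative $A$, finitely many fallbacks $y_j\ge0$ with probabilities $p_j$, and plans $\pi_j$. Let $h>0$ satisfy*

$$\sum_jp_j[\Gamma^\sigma(y_j)-y_j]\le h\quad\text{for every rule }\sigma,$$

*and put $H=h+\sum_jp_jy_jq(\pi_j)$. There are finite-state problems with free search, whose alternatives are rescaled copies of $A$, in which every self-contained policy earns at most $1$, while some policy has $(V,D)$ arbitrarily close to*

$$\frac{\delta}{H}\Big(\sum_jp_jM(\pi_j),\;\sum_jp_jD(\pi_j)\Big).$$

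*Proof.* Fix $\zeta>0$ and put $Z=\sum_jp_jy_j+h+\zeta$. Choose $N\ge1$ with $\delta^NB\le\zeta$, where $B$ bounds the payoffs of $A$.

We define problems $\mathcal P_n$, each starting with no alternatives. In $\mathcal P_0$, search never finds anything. In $\mathcal P_n$:

1. The first search finds $A$.
2. The next $N$ searches find nothing, but the first of them draws and reveals $j$, with probabilities $p_j$.
3. The technology then becomes the initial technology of $\mathcal P_{n-1}$, with all payoffs of that problem multiplied by $\delta^{-N}y_j$.

Finally, all payoffs in this description are divided by $\delta Z$.

*Self-contained policies earn at most $1$.* This is clear in $\mathcal P_0$. Assume it for $\mathcal P_{n-1}$, and consider $\mathcal P_n$ before the final division, from the period after the first search. Condition on the rule $\sigma$ assigned to $A$ and on $j$, which is independent of $\sigma$. When $A$ has record $x$ and $l$ of the $N$ searches remain, put

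$$\varphi=\Gamma(x,\delta^{\,l-N}y_j).$$

While $l>0$, $\varphi$ is at least the normalized current payoff plus $\delta$ times the expected next value of $\varphi$. For exploration this follows from (3), and for idling it is clear. For search it follows from $\delta\,\Gamma(x,y/\delta)\le\Gamma(x,y)$, which holds because $\Gamma(x,y)-y$ is nonnegative and nonincreasing. Also, $\varphi\ge R$ whenever the rule allows commitment.

Once $l=0$, the alternative $A$ contributes at most $B$ to the continuation payoff. The other alternatives contribute at most $\delta^{-N}y_j\le\varphi$. This is the induction hypothesis, applied by treating periods devoted to $A$ as idle and its signals as private randomization.

Reaching $l=0$ takes at least $N$ periods, so the payoff is at most $\Gamma^\sigma(y_j)+\delta^NB$. The average of this bound over $j$ is at most $Z$. The first search takes one more period, giving at most $\delta Z$. The final division gives the claim.

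*A better policy.* Let $\chi_0$ stay idle. Let $\chi_n$ search twice and then follow $\pi_j$. If that plan quits, $\chi_n$ completes the remaining $N-1$ searches and continues with $\chi_{n-1}$. Then

$$Z\,V(\chi_n)=\delta\sum_jp_jM(\pi_j)+V(\chi_{n-1})\sum_jp_jy_j[1-q(\pi_j)].$$

The last sum equals $Z-H-\zeta$, which lies in $[0,Z)$. Hence

$$V(\chi_n)\to\frac{\delta\sum_jp_jM(\pi_j)}{H+\zeta}.$$

Since $d$ scales with payoffs, the same recursion holds for $D(\chi_n)$, with $D(\pi_j)$ in place of $M(\pi_j)$. Take $\zeta$ small and $n$ large. ∎

We now choose $A$. Fix an integer $m\ge1$ and $\eta\in(0,1)$, and let $\mu_k=e^{-sk/m}$. The alternative has stages $0,\dots,m$, starting at $0$, and a dead state. At stage $k$, commitment pays $R_k=\eta^{-k}$. For $k<m$, exploration pays

$$u_k=-\frac{\eta^{-k}(\mu_k-\mu_{k+1})}{1-\delta}$$

and leads to stage $k+1$ with probability $\eta$, and otherwise to the dead state. Stage $m$ and the dead state are absorbing with $u=0$, and $R=0$ when dead. Thus $R$ is a martingale.

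Let $y_0=0$ and $y_j=R_{j-1}$ for $1\le j\le m$. Define the probabilities by $\sum_{j\le k}p_j=e^{-s}/\mu_k$.

We check that $h=e^{-s}$ is admissible. Given a rule $\sigma$, let $k$ be the number of explorations after which it stops if the alternative stays alive, truncated at $m$. A plan that never commits to the live alternative has $M-yq\le0$. Any other plan obeying $\sigma$ commits at stage $k$, so

$$M-yq\le\delta^k\eta^k(R_k-y)^+-\sum_{i<k}\delta^i(\mu_i-\mu_{i+1}).$$

The right side is at most $\delta^k-\delta^k(1-\mu_k)\le\mu_k$. It is nonpositive at $y=y_j$ for $j>k$. Therefore

$$\sum_jp_j[\Gamma^\sigma(y_j)-y_j]\le\mu_k\sum_{j\le k}p_j=e^{-s}.$$

Let $\pi_j$ explore until stage $j$ and commit there, quitting if the alternative dies. As $\delta\to1$, we have $M(\pi_j)\to\mu_j$, and $y_jq(\pi_j)\to\eta$ for $j\ge1$.

Since $U\ge R$ and $R$ is a martingale, $Q(\omega,0)\ge(1-\delta)u+\delta R$. Hence $d\le R-u$, which gives

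$$D(\pi_j)\le1-\mu_j+j(1-\delta).$$

Finally, as $m\to\infty$,

$$\sum_jp_j\mu_j=e^{-s}\big[1+m(1-e^{-s/m})\big]\to e^{-s}(1+s).$$

Let $\delta\to1$, then $\eta\to0$, then $m\to\infty$. Then $H\to e^{-s}$. The first coordinate in Lemma 4 tends to $1+s$, and the second has limit superior at most $e^s-1-s$. This proves part (ii). ∎

### Proof of Theorem 2

(i) The hypotheses give $Q(\omega,0)\ge\delta R^+$, so $d\le R^+$. Fix $y>0$ and take $\kappa=0$. Define $\tau$, $g_t$ and $\pi^*_0$ as in Lemma 2. Let $\pi$ be the plan that commits at $\sigma^\circ$ if $\sigma^\circ<\tau$ and otherwise quits at $\tau$. Let $T$ be its stopping time.

For $t<T$, the definition of $\sigma^\circ$ gives

$$G(\omega_t,J_t)\ge\max\{U(\omega_t),J_t\}>R(\omega_t).$$

So (6) and (10) hold before $T$. Also $d(\omega_t)\le J_t$ for $t<T$: if $d>0$, then $R=U$, and hence $d\le R<J_t$.

Let $\rho$ be the smaller of $T$ and the stopping time of $\pi^*_0$. On $\{\rho<\infty\}$, let $M_\rho,D_\rho,q_\rho$ be the quantities associated with the continuation of $\pi$ from $\rho$, given the history. We claim that

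$$2M_\rho-yq_\rho\ge G(\omega_\rho,y)-y.\tag{13}$$

There are three cases.

- If $\pi$ quits at $\rho$, both sides vanish.
- If $\pi$ commits at $\rho$, then $R=U\ge J_\rho>y$. So $2R-y\ge U\ge G(\omega_\rho,y)-y$.
- If $\rho<T$, then $\pi^*_0$ commits at $\rho$, so $G(\omega_\rho,y)=U(\omega_\rho)$. Iterate (10) from $\rho$, using $J_t\ge d(\omega_t)$, with $g_T=0$ on quitting and $g_T\le U(\omega_T)=R(\omega_T)$ on commitment. This gives $0\le g_\rho\le M_\rho-D_\rho$. By (7) and $U(\omega_\tau)\le y$, we also have $M_\rho+D_\rho-yq_\rho\ge U(\omega_\rho)-y$. Adding the two inequalities gives (13).

Since $u\ge0$ and $G(\omega_t,y)=Q(\omega_t,y)$ for $t<\rho$, (13) implies

$$2M(\pi)-yq(\pi)\ge\mathbb E\Big[(1-\delta)\sum_{t<\rho}\delta^t(u(\omega_t)-y)+\delta^\rho(G(\omega_\rho,y)-y)\Big]=G(\omega_0,y)-y.$$

Thus $\bar\Gamma(\omega_0,y/2)\ge G(\omega_0,y)/2$, and this extends to $y=0$ by continuity. The right side is $\hat G(\omega_0,y/2)$ for the payoffs $(u/2,R/2)$. Lemma 3 completes the proof.

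(ii) Fix $\theta\in(0,1)$ and $n\ge2$, and let $\delta=n/(n+\theta)$. The alternative has $u=0$, stages $k=0,\dots,n-1$ with $R_k=n/(n-k)$, and a dead state with $R=0$. It starts at stage $0$. Exploration at $k<n-1$ kills it with probability $1/(n-k)$ and otherwise advances it one stage. The last stage and the dead state are absorbing. Again $R$ is a martingale.

The plan that commits at stage $k$ and quits upon death has

$$M=\delta^k,\qquad 1-q=\frac{\delta+\dots+\delta^k}{n}=\frac{1-\delta^k}{\theta}.$$

Against $y=1$ it earns $w_k=\delta^k+(1-\delta^k)/\theta$, which increases in $k$.

Given a rule $\sigma$, define $k$ as in Step 3, truncated at $n-1$. Then $\Gamma^\sigma(0)\le\delta^k$. A plan obeying $\sigma$ stops on the live path at some stage $i\le k$, or else reaches stage $i=k=n-1$ and never stops. Since $R_i\ge1$, it earns at most $w_i\le w_k$ against $y=1$.

Let the fallback be $1$ with probability $\theta$ and $0$ otherwise. We may take $h=1-\theta$, because

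$$(1-\theta)\delta^k+\theta(w_k-1)=1-\theta.$$

Use the plan with $k=0$ at fallback $0$, and the plan with $k=n-1$ at fallback $1$. Then $H=\delta^{n-1}$, and the payoff in Lemma 4 is

$$\frac{\delta\,(1-\theta+\theta\delta^{n-1})}{\delta^{n-1}}\;\longrightarrow\;\theta+(1-\theta)e^\theta\qquad(n\to\infty).$$

At $\theta=0.567$, the limit exceeds $1.3303$, which is greater than $1/0.752$. ∎

### Proof of Proposition 1

An opened box is an absorbing state with $u=0$ and $R=v$. It has $d=0$, and rule (2) stops there. A closed box has $u=-\gamma$ and $R=\mu$, and

$$Q(\omega,\mu)-\mu=\delta\,\mathbb E(v-\mu)^+-(1-\delta)(\mu+\gamma).$$

Rule (2) stops at the closed box exactly when $I_\kappa=\mu$, that is, when $Q_\kappa(\omega,\mu)\le\mu$. If $r\ge1$, this always holds. If $r<1$, the box is contested with $d=\mu+\gamma$. The condition then reads $(1+\kappa)r\ge1$, or $z\le-\ln(1-r)$.

The policy of Section 2 is therefore $\chi^1$. Every policy has $V+C=P-K$ and $D\le K+L$, with all totals normalized alike. Substituting in (5), with $a_1=1-1/e$ and $b_1=1/e$, gives the result. ∎
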